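# The Shape of Uniformly Random Sparse Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the large-scale structure of a Bayesian network whose graph is a uniformly random sparse directed acyclic graph on $n$ nodes. We treat graphs with at most $d\ge2$ parents per node (with or without a connectivity requirement) and graphs with $cn$ arcs (without one), for fixed $d$ and $c$. In both cases the ancestor relation converges to an explicit interval order, and we compute the limiting expected fraction of marginally independent pairs of variables. Under the limit on parents, and for $c>1$, the longest directed path has length asymptotic to an explicit multiple of $n^{2/3}$. We then find a sharp threshold for exact inference with binary variables and uniformly random tables of at least $10\log_2 n$ bits per entry. A marginal can be computed in polynomial time with probability at least $s_0-o(1)$, for an explicit constant $s_0$. Beating $s_0$ by a constant for all large $n$ would give #P polynomial-size circuits. Here $s_0=1$ for $c\le1$, $s_0<1$ for $c>1$, and $s_0=0$ under the limit on parents.

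## 1 Introduction

What does a Bayesian network look like when it is drawn uniformly from all sparse networks? Ide and Cozman [10] showed how to draw such networks, and their reasons for doing so leave two questions open:

1. They noted that average properties, such as the number of independent variables, resist analysis, and proposed to estimate them by simulation. What are these averages?
2. They warned that ad hoc generators may bias tests of inference algorithms. In which direction, and by how much?

We take up these questions for two notions of sparsity: a fixed limit $d\ge 2$ on the number of parents, and a fixed number $c$ of arcs per node. In the first case the graph may also be required to be connected. In the second case we do not treat that requirement.

We show that the nodes can be given intervals, with an explicit limiting distribution, so that for almost all pairs one node is an ancestor of the other exactly when its interval lies to the left (Theorem 1). This yields the expected fraction of marginally independent pairs (Theorem 2). Under the limit on parents, and for $c>1$, the longest path has order $n^{2/3}$, and we find the constant (Theorem 3). Such long paths can simulate Boolean circuits. Assuming that #P has no polynomial-size circuits, this determines how often a marginal of a binary network with random tables can be computed exactly in polynomial time (Theorem 4).

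The bias of the usual ad hoc generator, which fixes an order of the nodes and then draws forward arcs, turns out to be extreme. Take two arcs per node. Under that generator almost all pairs of variables are independent and almost all marginals are easy to compute. Under the uniform distribution these proportions are about 31% and, on the same complexity assumption, 41%.

Section 2 defines the models, and Section 3 reviews earlier work. In Section 4 we encode uniform graphs by random walks and derive their structure. Section 5 deals with inference.

## 2 Bayesian networks and uniform DAGs

A Bayesian network consists of a directed acyclic graph (DAG) on the nodes $1,\dots,n$, a variable $X_v$ for each node, and tables $p(X_v\mid \mathrm{pa}(X_v))$. The product of the tables is the joint distribution.

We write $\mathrm{An}(v)$ for the set of ancestors of $v$, including $v$. We write $\mathrm{De}(S)$ for the set of descendants of the nodes in $S$, including $S$. A *source* is a node without parents. The *depth* of $v$ is the length of the longest directed path ending at $v$, and the nodes of a given depth form a *layer*. The number $H$ of layers is the number of nodes on a longest directed path. If the tables are drawn from Dirichlet distributions, then almost surely two variables are independent exactly when their nodes have no common ancestor [20].

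We study two distributions.

- In the *parent model*, $d\ge2$ is fixed and the graph is uniform among DAGs in which every node has at most $d$ parents.
- In the *arc model*, $c>0$ is fixed and the graph is uniform among DAGs with $m=cn+O(1)$ arcs.

Limits are taken as $n\to\infty$, in probability for random quantities. "Whp" means with probability tending to one. The letters $C$ and $\gamma$ denote positive constants that may change from line to line.

Two variants need no separate treatment. First, let $D_j$ count the DAGs with $j$ arcs. At least $\binom n2-j$ arcs can be added to any of them, so $D_j/D_{j+1}=O(1/n)$ for $j<m$. Hence "at most $m$ arcs" gives the same results as "exactly $m$ arcs".

Second, the parent model may be conditioned on connectivity, by an argument from [18]. Let $C_j$ count its graphs with $j$ components. In a graph with $j+1$ components, mark one source in each component. There are $jn$ ways to add an arc into a marked source from another component, and each resulting graph arises at most $n$ times. Thus $C_{j+1}\le C_j/j$, so the graph is connected with probability at least $1/e$. Whatever holds whp therefore holds whp for connected graphs.

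In the arc model put
$$\lambda=\begin{cases}c,&c\le1,\\ c-1+\sqrt{(c-1)^2+1},&c>1,\end{cases}\qquad s_0=\min(1,1/\lambda).$$
In the parent model put $s_0=0$. We use the following functions of $s\in[0,1]$.

| | $w(s)$ | $A(s)$ | $f(s)=A'(s)/w'(s)$ |
|---|---|---|---|
| arc model | $e^{\lambda s}$ | $s_0e^{\lambda(s-s_0)}$ if $s\le s_0$, otherwise $s$ | $s_0e^{-\lambda\max(s,s_0)}$ |
| parent model | $s^d$ | $s$ | $s^{1-d}/d$ (for $s>0$) |

For $c>1$ we have $c=1+\lambda/2-1/(2\lambda)$. Direct integration then gives, for every $c$,
$$\lambda\int_0^1 s\,dA(s)=c-1+A(0).\tag{1}$$

## 3 Properties of generated networks

Uniform generation began with the Markov chains of Melançon et al. [21] and of Ide and Cozman [10]. Exact samplers followed [6, 16, 26]. Much less is known about the graphs that these methods produce.

Without constraints, a uniform DAG has about $n^2/4$ arcs [1] and a longest path of linear length [19]. For sparse graphs the closest work is that of Dovgal et al. [3]. They find the asymptotic probability that a random digraph is acyclic, and show that it has a phase transition, involving the Airy function, at one arc per node. Below that density the probability is bounded away from zero, so our statements for $c<1$ essentially follow from the theory of subcritical digraphs [13]. Above it the probability is exponentially small, and that comparison fails. To the best of our knowledge, the ancestor relation and the longest path have not been determined there, nor in the parent model.

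Generators that fix an order are easier to analyse. Suppose that $m$ forward arcs are chosen uniformly. The expected number of paths of length $j$ ending at a node is at most $(2m/n)^j/j!$, and the same holds for paths starting there. So a node has $O(1)$ ancestors on average, it shares an ancestor with $O(1)$ nodes on average, and $H=O(\log n)$ whp. If instead each node picks $d$ earlier parents, the depth is again logarithmic [27], and the last node has on the order of $n^{1-1/d}$ ancestors [12]; see also [2].

Several of our tools have precedents. Graph searches lead to parking functions [8] and to Poisson walks weighted by their area [24], and Priez [22] encodes acyclic automata by generalized parking functions. Gabryelski et al. [6] decompose a DAG by splitting off the descendants of a source. The Airy law for positive walks with an area penalty is due to Ferrari and Spohn [5] and Ioffe et al. [11], and Airy asymptotics also occur in counting compacted trees [4].

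Exact inference is #P-hard in the worst case [23]. Our passage to the average case uses Lipton's polynomial method [17] with list decoding [25]; compare [7] for spin glasses. The new step is to find the hard instances inside a typical uniform graph.

## 4 Random walks for uniform DAGs

### 4.1 Encoding a DAG

Algorithm 1 is topological sorting. Its selection rule may inspect the labels and parent sets of the nodes that are available or already selected.

```
Algorithm 1: Encoding a DAG
Input: a DAG on n nodes and a selection rule.
Output: a set P_v for each node v.
01. For t = 1, ..., n:
02.     Call a node available if it has no position
        and each of its parents has one;
03.     Let the rule select an available node; give it position t.
04. Return, for each v, the set P_v of positions of its parents.
```

Put $\tau(v)=\max P_v$, with $\tau(v)=0$ for a source. Let
$$\xi_t=|\{v:\tau(v)=t\}|,\qquad Q_t=1+\sum_{i=0}^{t-1}(\xi_i-1).$$
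Then $Q_t$ is the number of nodes available at step $t$. A map $\tau$ from the nodes to $\{0,\dots,n-1\}$ is a *parking function* if $Q_t\ge1$ for $1\le t\le n$.

**Lemma 1** *For every rule, Algorithm 1 is a bijection from DAGs to the families $(P_v)$ of subsets of $\{1,\dots,n-1\}$ for which $\tau$ is a parking function.*

*Proof.* A DAG has an available node at every step, so the condition is necessary. Conversely, take such a family and suppose that positions $1,\dots,t-1$ have been assigned. There are $Q_t\ge1$ unselected nodes with $\tau(v)<t$, and their parents can be read from the sets $P_v$. The rule therefore determines position $t$. This builds the only possible preimage. Its arcs go forward, and Algorithm 1 repeats the same choices on it. QED

Since $|P_v|$ is the number of parents of $v$, the law of $(P_v)$ does not depend on the rule. It is also invariant under permutations of the nodes.

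Unless we say otherwise, the rule selects the node of least depth and breaks ties by label. We call the resulting position the *rank* $r(v)$. The parent of rank $\tau(v)$ is the *last parent* of $v$, and its other parents are *extra*. The last parent lies in the preceding layer, so $\tau$ determines the layers and the ranks. Following last parents from $v$ gives the *chain* of $v$, which has one node in each layer up to that of $v$.

Given $\tau$, the extra parents have a simple law.

- In the parent model they are independent for different nodes. For $v$ they form a uniform set of at most $d-1$ ranks below $\tau(v)$.
- In the arc model the extra arcs occupy a uniform set of $K$ out of $\Lambda$ possible slots, where $K=m-n+\xi_0$ and $\Lambda=\sum_v\max(\tau(v)-1,0)$. Thus $\tau$ has probability proportional to $\binom\Lambda K$.

We also view the arc model as follows. Give each DAG the weight $z^M$, where $z=\lambda/n$ and $M$ is its number of arcs, and then condition on $M=m$. Before the conditioning, the slots are filled independently with probability $p=z/(1+z)$.

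Let $b_t$ be the total weight of the permitted sets with maximum $t$. Then $b_0=1$, and for $t\ge1$,
$$b_t=z(1+z)^{t-1}\quad\text{(arcs)},\qquad b_t=\sum_{j<d}\binom{t-1}{j}\quad\text{(parents)}.$$
Put $W(t)=b_0+\dots+b_t$. Let $n_0=\min(n,\lfloor1/z\rfloor+1)$ in the arc model and $n_0=1$ in the parent model, so that $n_0=s_0n+O(1)$. Define
$$\rho_t=\begin{cases}W(n_0-1)/n_0,&t<n_0,\\ b_t,&t\ge n_0,\end{cases}\qquad \mu_t=\frac{b_t}{\rho_t},\qquad \kappa_t=\log\frac{\rho_t}{\rho_{t-1}}.$$
Then $\sum_{t\le sn}\mu_t=nA(s)+O(1)$, $\mu_t=1$ for $t\ge n_0$, and all $\kappa_t\ge0$. For $t>n_0$ we have $\kappa_t=\log(1+z)$ in the arc model and $\kappa_t\sim(d-1)/t$ in the parent model. In both models $\kappa_t\ge\gamma/n$ for $n_0<t\le n$.

Under the *reference law* $\mathbb P^*$, let the $\xi_t$ be independent Poisson variables with means $\mu_t$. Let $\Pi$ be the event that $Q_1,\dots,Q_n\ge1$ and $Q_n=1$. On $\Pi$, choose $\tau$ uniformly with these counts and draw the extra parents independently, as above.

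The weight of a sequence $(\xi_t)$ is $n!\prod_t b_t^{\xi_t}/\xi_t!$. Summation by parts on $\Pi$ gives $\prod_t\rho_t^{\xi_t-1}=e^{-\Phi}$, where $\Phi=\sum_{t=1}^{n-1}\kappa_t(Q_t-1)\ge0$. So the law of our random DAG is
$$\mathbb P(E)=Z^{-1}\,\mathbb E^*\big[e^{-\Phi};\ E\cap\Pi\cap\{M=m\}\big],\tag{2}$$
where $Z$ is a normalizing constant. In the parent model the condition $M=m$ is omitted.

To estimate $Z$, consider the operator $\mathcal H=-\frac12\frac{d^2}{dx^2}+x$ on $(0,\infty)$ with a Dirichlet condition at $0$. Let $-\zeta$ be the largest zero of the Airy function. The spectrum of $\mathcal H$ is discrete. Its lowest eigenvalue $\nu_0=2^{-1/3}\zeta$ is simple, with normalized eigenfunction $\psi(x)\propto\mathrm{Ai}(2^{1/3}x-\zeta)$. Put $\Gamma=\sum_{n_0<t<n}\kappa_t^{2/3}=O(n^{1/3})$.

**Lemma 2** $Z\ge\exp(-\nu_0\Gamma-o(n^{1/3}))$.

*Proof.* We restrict the path in three stages and multiply their contributions by the Markov property. For $c\le1$ we have $n_0=n$, and only the first stage occurs. Call $Q_t$ *good* if $1\le\kappa_t^{1/3}Q_t\le2$.

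*First stage.* In the parent model let $t_1=\lfloor n^{1/4}\rfloor$. Keep $Q_t=1$ for $t<t_1$, and then jump to a good value. This has probability $\exp(-O(n^{1/4}))$.

In the arc model let $h=\lceil\kappa_{n_0+1}^{-1/3}\rceil$ if $c>1$, and $h=1$ otherwise. The event $Q_{n_0}=h$ says that a Poisson variable of mean $n_0$ equals $n_0+h-1$, so it has probability at least $1/n$. Given this event, the $\xi_t$ with $t<n_0$ count $n_0+h-1$ independent points with distribution function $W(t)/W(n_0-1)$. This function is at least $(t+1)/n_0$, because $W(t)/(t+1)$ is nonincreasing for $t<n_0$.

Compare these points with $n_0$ uniform points, and recall that there are $(n_0+1)^{n_0-1}$ parking functions of length $n_0$ [15]. It follows that $Q_1,\dots,Q_{n_0}\ge1$ with conditional probability at least $1/n$. By Hoeffding's inequality, we lose at most half of this probability by requiring that $\xi_0$ and $n^{-1}\sum_{t<n_0}t\xi_t$ be within $n^{0.6}$ of their conditional means. If $c>1$, we also require $\xi_{n_0}=1$ and put $t_1=n_0+1$.

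*Second stage.* Fix a large $R$ and cut time into blocks by $t_{i+1}=t_i+\lfloor R\kappa_{t_i}^{-2/3}\rfloor$. Within a block, $\kappa_t$ is constant up to a factor $1+o(1)$. We require the walk to stay positive and to end each block at a good value. By Donsker's theorem, a block contributes at least
$$\min_{1\le y\le2}\mathbb E_y\Big[e^{-\int_0^R\omega};\ \omega>0\text{ on }[0,R],\ \omega_R\in[1,2]\Big]-o(1),$$
where $\omega$ is Brownian motion started at $y$.

By the Feynman–Kac formula the expectation is $(e^{-R\mathcal H}1_{[1,2]})(y)$. After multiplication by $e^{\nu_0R}$, it converges uniformly to $\psi(y)\int_1^2\psi>0$ as $R\to\infty$. So each block contributes at least $\gamma e^{-\nu_0R}$, with $\gamma$ independent of $R$. There are at most $(1+o(1))\Gamma/R$ blocks.

*Third stage.* Stop two blocks before time $n$ would be passed. The number $j$ of remaining steps has order $n^{2/3}$, and the current value $x$ has order $n^{1/3}$. By the hitting time theorem [9], the walk first reaches $0$ after exactly $j+1$ steps with probability
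$$\frac{x}{j+1}\Pr\big(\mathrm{Poisson}(j+1)=j+1-x\big)\ge\frac1n.$$
This forces $Q_n=1$. The walk exceeds $n^{0.4}$ during these steps with probability $o(1/n)$. So this stage contributes at least $\exp(-O(n^{1/15}))$.

It remains to impose $M=m$ in the arc model. Paths with $\sum_{t>n_0}Q_t>n^{3/2}$ contribute at most $e^{-\gamma\sqrt n}$, and we discard them. On the others, summation by parts gives $\sum_{t\ge n_0}t(\xi_t-1)=O(n^{3/2})$. Hence
$$\Lambda=n^2\int_0^1 s\,dA(s)+O(n^{1.6}),\qquad \xi_0=nA(0)+O(n^{0.6}).$$
By (1), $K=p\Lambda+O(n^{0.6})$, and $p\Lambda$ has order $n$. Stirling's formula gives $\Pr(\mathrm{Bin}(\Lambda,p)=K)\ge\exp(-O(n^{0.2}))$. Multiply the bounds, and let $R\to\infty$ after $n\to\infty$. QED

In particular $Z\ge e^{-Cn^{1/3}}$. By (2), *an event of reference probability at most $e^{-n^{0.4}}$ has true probability $o(1)$.* We call this the transfer principle. Together with Poisson tail bounds, it shows that whp
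$$\big|N(sn)/n-A(s)\big|\le n^{-1/4}\ \text{ for all }s\in[0,1],\qquad\text{where }N(t)=|\{v:\tau(v)\le t\}|.\tag{3}$$
In the arc model, (1) and (3) imply $K/\Lambda=(1+o(1))z$.

Formula (2) also gives $\Phi\le Cn^{1/3}$ whp, and so whp
$$\sum_{n_0<t\le n}Q_t\le Cn^{4/3}.\tag{4}$$
This forces chains to be long. The value $Q_t$ is at least the number of unselected nodes in the current layer, so $\ell$ ranks from one layer contribute at least $\ell^2/2$ to $\sum Q_t$. By Cauchy–Schwarz, $j$ consecutive ranks above $n_0$ therefore meet at least $\gamma j^2/n^{4/3}$ layers. Thus (4) implies:
$$\text{if }n_0\le t\le r(v)-j,\text{ then at least }\gamma j^2n^{-4/3}-2\text{ nodes }x\text{ of the chain of }v\text{ have }\tau(x)>t.\tag{5}$$

### 4.2 Ancestors and descendants

We now use the freedom to change the rule. For a set $S$ of nodes, the *delaying rule* selects the available node outside $S$ of least depth, breaking ties by label. It selects a node of $S$ only when nothing else is available. Write $\tau_S$ for the resulting parking function, and put
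$$T(S)=n+1-|\mathrm{De}(S)|.$$
The delaying rule first lists the nodes outside $\mathrm{De}(S)$ in order of rank, and then has to enter $S$. Therefore
$$T(S)=\min\big\{t\ge1:\ |\{v\notin S:\tau_S(v)<t\}|<t\big\}.\tag{6}$$
So the number of descendants can be read from the parking function alone.

**Lemma 3** *Fix $k\geq 1$ and $0\le s\le s'<1$ with $s'>0$. For any set $S$ of $k$ nodes,*
$$\mathbb P\big(\tau_S(v)\le sn\text{ for all }v\in S,\ T(S)>s'n\big)\to\big(w(s)f(s')\big)^k.$$

*Proof.* Split $\tau_S$ into its values $x$ on $S$ and its values $y$ elsewhere. By (6), $T(S)$ is a function $T(y)$. Call $y$ typical if $(0,y)$ is a parking function that satisfies (3) with twice the error. This holds whp. For typical $y$:

- if $\max x<T(y)$, then $(x,y)$ is a parking function;
- if $(x,y)$ is a parking function, then $\min x<T(y)$.

A parking function $(x,y)$ with typical $y$ has probability $(1+o(1))\,\pi(y)\prod_{v\in S}b_{x_v}$, uniformly, where $\pi(y)$ is the probability of $(0,y)$. In the parent model this is exact. In the arc model, changing one value from $0$ to $t\ge1$ multiplies the probability by
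$$\binom{\Lambda+t-1}{K-1}\Big/\binom\Lambda K=(1+o(1))\,\frac K\Lambda\, e^{tK/\Lambda}=(1+o(1))\,b_t.$$

Let $a_n=1$ in the arc model and $a_n=n^d/d!$ in the parent model, so that $W(\lfloor sn\rfloor)/a_n\to w(s)$. Let $g_n(s)$ be $a_n^k$ times the sum of $\pi(y)$ over typical $y$ with $T(y)>sn$. The probability in the statement is $(w(s)^k+o(1))\,g_n(s')+o(1)$. It suffices to show that $g_n\to f^k$ on $(0,1)$.

Take $0<s_1<s_2<1$. By (3) and permutation invariance, all values of $x$ lie in $(s_1n,s_2n]$ with probability tending to $(A(s_2)-A(s_1))^k$. The two implications above then give
$$\limsup g_n(s_2)\le\Big(\frac{A(s_2)-A(s_1)}{w(s_2)-w(s_1)}\Big)^k\le\liminf g_n(s_1).$$
Let $s_1\uparrow s_2$ on the left and $s_2\downarrow s_1$ on the right. QED

Since $\tau_{\{u\}}(u)<T(u)$, the case $k=1$ gives $\mathbb P(T(u)>sn)\to w(s)f(s)+1-A(s)$. This equals $1$ for $s<s_0$. So $T(u)\ge s_0n-o(n)$ for a random node $u$.

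**Lemma 4** *For a uniformly random node $u$, the sets $\mathrm{De}(u)$ and $\{v:r(v)\ge T(u)\}$ differ in $o(n)$ nodes.*

*Proof.* Let $j=\lceil n^{0.95}\rceil$. Let $\sigma(u)$ be the least $t\ge n_0$ such that $u$ has at least $j$ descendants of rank at most $t$, or $n$ if there is no such $t$. We claim that whp, for every $u$, all nodes of rank at least $\sigma(u)+j$ are descendants of $u$.

Work under $\mathbb P^*$ and fix $\tau$ satisfying (4). Fix $u$, $v$ and $t$ with $n_0\le t\le r(v)-j$. Reveal the parents of all nodes of rank at most $t$, and suppose that at least $j$ of these nodes descend from $u$. Each node counted in (5) has an extra parent among them with probability at least $\gamma j/n$, independently of the others. So $v\notin\mathrm{De}(u)$ has probability at most $\exp(-\gamma j^3n^{-7/3})\le\exp(-\sqrt n)$. A union bound over $u,v,t$ and the transfer principle prove the claim.

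The two sets in the statement have equal size. By the claim they differ in at most $2(\sigma(u)+j-T(u))$ nodes. If $\sigma(u)>n_0$, then fewer than $j$ descendants have rank below $\sigma(u)$, so $T(u)\ge\sigma(u)-j$. If $\sigma(u)=n_0$, use $T(u)\ge s_0n-o(n)$. QED

Give node $v$ the interval $[\alpha_v,\beta_v]$, where
$$\alpha_v=\max(r(v)/n,\ s_0),\qquad \beta_v=\max(T(v)/n,\ s_0).$$
Nodes of rank below $r(v)$ are not descendants of $v$, so $\alpha_v\le\beta_v$.

**Theorem 1** *In the arc model and in the parent model:*

*(i) For all but $o(n^2)$ pairs $(u,v)$, node $u$ is an ancestor of $v$ if and only if $\beta_u<\alpha_v$.*

*(ii) For $s_0<s<s'<1$, the fraction of nodes with $\alpha_v\le s$ and $\beta_v>s'$ converges to*
$$\frac1\lambda e^{-\lambda(s'-s)}\quad\text{(arcs)},\qquad \frac sd\Big(\frac s{s'}\Big)^{d-1}\quad\text{(parents)}.$$

*(iii) The fraction of unordered pairs joined by a directed path converges to $(1-s_0)^2$ in the arc model and to $1-1/d$ in the parent model.*

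*Proof.* Part (i) follows from Lemma 4 and the bound $T(u)\ge s_0n-o(n)$.

For (ii), let $S$ be a uniformly random set of $k\in\{1,2\}$ nodes. Let $E_1(s,s')$ be the event of Lemma 3. Let $E_2(s,s')$ be the event that $r(v)\le sn$ and $T(v)>s'n$ for all $v\in S$. By Lemma 4, $T(S)=\min_{v\in S}T(v)+o(n)$, and only $o(n)$ nodes of $\mathrm{De}(S)$ have rank below $T(S)$. Fix a small $\varepsilon>0$. The inclusions below hold up to events of probability $o(1)$.

On $E_1(s,s')$, the parents of each $v\in S$ are among the first $sn$ nodes outside $\mathrm{De}(S)$. Hence $\tau(v)\le sn+o(n)$. The layer containing rank $t$ ends by rank $N(t)$, so $r(v)\le N(N(\tau(v)))$. By (3) this is at most $sn+o(n)$, because $A(s)=s$. Thus $E_1(s,s')\subseteq E_2(s+\varepsilon,s')$.

On $E_2(s,s')$, Lemma 4 rules out that one node of $S$ descends from the other. The parents of the nodes of $S$ then lie outside $\mathrm{De}(S)$, so $\tau_S(v)\le\tau(v)\le sn$. Thus $E_2(s,s')\subseteq E_1(s,s'-\varepsilon)$.

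It follows that $\mathbb P(E_2(s,s'))\to(w(s)f(s'))^k$. Up to $o(1)$, these are the first two moments of the fraction in (ii). So that fraction converges to $w(s)f(s')$, which is the stated value.

The ranks are exactly $1,\dots,n$. Hence (ii) implies that, for $s_0<s<1$, the fraction of nodes with $\beta_v\le s$ converges to $s-w(s)f(s)$. This is $s-s_0$ in the arc model and $(1-1/d)s$ in the parent model. Integrating over $(s_0,1)$ and doubling gives (iii). QED

### 4.3 Independent variables

**Theorem 2** *The expected fraction of pairs of nodes with no common ancestor converges to $0$ in the parent model. In the arc model it converges to $1$ if $c\le1$, and if $c>1$ to*
$$\frac{1+(1-x)^2}{\lambda^2},\qquad\text{where }x\in(0,1)\text{ solves }x-\log x=\lambda.$$

*Proof.* Let $u,v$ be random nodes, and let $I$ be the event that they have no common ancestor. Call a node *deep* if its interval starts after $s_0+\varepsilon$. If $s_0<1$, a positive fraction of the intervals end by $s_0+\varepsilon$. By Theorem 1(i), almost every deep node descends from all but $o(n)$ of the corresponding nodes. So the probability that $I$ holds and both nodes are deep tends to zero. Letting $\varepsilon\to0$ settles the parent model.

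In the arc model, $\binom\Lambda{K-1}/\binom\Lambda K=(1+o(1))z$ whenever (3) holds. Since (3) holds whp both with $m$ and with $m-1$ arcs, $D_{m-1}/D_m=(1+o(1))z$.

Fix a set $S$ of $k$ nodes containing $v$, and a tree on $S$ directed towards $v$. There are $\binom{n-1}{k-1}k^{k-2}$ choices. Deleting the arcs of the tree is a bijection from the DAGs in which $\mathrm{An}(v)$ induces this tree to the DAGs with $m-k+1$ arcs in which all nodes of $S$ are sources. It preserves $\mathrm{De}(S)$, and $I$ holds exactly when $u\notin\mathrm{De}(S)$.

Put $\eta_k=(\lambda k)^{k-1}/k!$ and note that $A(0)=f(0)$. From (3), and from Lemma 3 with $s=0$, we get
$$\mathbb P(\mathrm{An}(v)\text{ is a tree on }k\text{ nodes})\to\eta_kf(0)^k,$$
$$\mathbb P(\mathrm{An}(v)\text{ is a tree on }k\text{ nodes, and }I)\to\eta_k\int_0^1f(s)^k\,ds.$$
Deleting two trees shows in the same way that $\mathrm{An}(u)$ and $\mathrm{An}(v)$ are disjoint trees on $k$ and $k'$ nodes with probability tending to $\eta_k\eta_{k'}f(0)^{k+k'}$.

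Let $\mathcal T(y)=\sum_k k^{k-1}y^k/k!$, so that $\mathcal T(te^{-t})=t$ for $0\le t\le1$. Then
$$\sum_k\eta_kf(0)^k=\mathcal T(\lambda f(0))/\lambda=s_0.\tag{7}$$
Deep nodes make up a fraction at least $1-s_0-\varepsilon-o(1)$, and almost all of them have linearly many ancestors. So all but an arbitrarily small expected fraction of the nodes either are deep or have a tree of bounded size as their ancestor set. Inclusion–exclusion gives
$$\mathbb P(I)\to\frac2\lambda\int_0^1\mathcal T(\lambda f(s))\,ds-s_0^2.$$
For $c\le1$ this is $1$. For $c>1$ it is $\lambda^{-2}\big(1+2\int_1^\lambda\mathcal T(e^{-y})\,dy\big)$. The substitution $y=t-\log t$ turns the integral into $\int_x^1(1-t)\,dt=(1-x)^2/2$. QED

### 4.4 Longest paths

In this subsection $s_0<1$. A layer that begins at step $t$ has $Q_t$ nodes, which suggests that $H$ is close to $\sum_t1/Q_t$. We first estimate this sum.

On $\ell^2(\{1,2,\dots\})$ define $P_\mu g(x)=\mathbb E\,g(x+\xi-1)$, where $\xi$ is Poisson with mean $\mu$ and $g$ is extended by zero. For a function $V$, we write $e^{-V}$ for the operator of multiplication by $e^{-V(x)}$. The Markov property gives
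$$\mathbb E^*\Big[e^{-\sum_{t=2}^nV_t(Q_t)};\ \Pi\Big]\le\prod_{t=2}^n\|P_{\mu_{t-1}}e^{-V_t}\|,\tag{8}$$
because the law of $Q_1$ and the indicator of $Q_n=1$ both have $\ell^2$ norm at most one.

Let $\nu(\theta)$ be the lowest eigenvalue of $\mathcal H-\theta/x$. By Hardy's inequality, $1/x$ is a form-bounded perturbation of $\mathcal H$. Perturbation theory for a simple isolated eigenvalue [14, Chapter VII] shows that $\nu$ is analytic near $0$, with
$$\nu(\theta)=\nu_0-2^{1/3}J\theta+O(\theta^2),\qquad J=\frac{\int_0^\infty y^{-1}\mathrm{Ai}(y-\zeta)^2\,dy}{\int_0^\infty\mathrm{Ai}(y-\zeta)^2\,dy}\approx0.835.\tag{9}$$

**Lemma 5** *(i) There is $\gamma>0$ such that $\|P_\mu e^{\gamma/x^2}\|\le1$ for all $\mu\in[1/3,1]$.*

*(ii) Let $V(x)=h^3x-\theta h/x$. As $h\to0$, $\|P_1e^{-V}\|\le\exp\big(-h^2(\nu(\theta)-o(1))\big)$, uniformly for $\theta$ in a neighbourhood of $0$.*

*Proof.* Let $q_j$ be the probability that the difference of two independent copies of $\xi$ equals $j$. Put
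$$\mathcal E(g)=\frac12\sum_jq_j\sum_{x\in\mathbb Z}\big(g(x+j)-g(x)\big)^2.$$
Computing the norm of the convolution on all of $\mathbb Z$ gives $\|P_\mu g\|^2\le\|g\|^2-\mathcal E(g)$. Also $\|e^Vg\|^2\ge\|g\|^2+2\sum Vg^2$. So for $\delta\ge0$,
$$\mathcal E(g)+2\sum Vg^2\ge2\delta\|g\|^2\text{ for all }g\quad\Longrightarrow\quad\|P_\mu e^{-V}\|\le(1+2\delta)^{-1/2}.\tag{10}$$
The discrete Hardy inequality gives
$$\mathcal E(g)\ge q_1\sum_x\big(g(x)-g(x-1)\big)^2\ge\frac{q_1}4\sum_x\frac{g(x)^2}{x^2}.$$
This proves (i).

For (ii), take any sequence $h\to0$, $\theta_h\to\theta$ and $\|g_h\|=1$ along which
$$F_h=\frac{\mathcal E(g_h)}{2h^2}+\sum_x\Big(hx-\frac{\theta_h}{hx}\Big)g_h(x)^2$$
is bounded above. By (10), it suffices to show that $\liminf F_h\ge\nu(\theta)$.

Let $\phi_h$ be piecewise linear with $\phi_h(hx)=h^{-1/2}g_h(x)$. Hardy's inequality reads $\sum g_h^2/(hx)^2\le4\|\phi_h'\|^2$. Hence
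$$F_h\ge\frac{q_1}2\|\phi_h'\|^2+\sum_x hx\,g_h(x)^2-2|\theta_h|\,\|\phi_h'\|.$$
So $\|\phi_h'\|$ and $\sum hx\,g_h^2$ are bounded. Along a subsequence attaining the lower limit, $\phi_h$ converges weakly in $H^1$ and locally uniformly to a function $\phi$ with $\phi(0)=0$ and $\|\phi\|=1$.

We pass to the limit term by term. In $\sum g_h^2/(hx)$, the terms with $hx\notin[\delta,1/\delta]$ contribute $O(\delta)$, so this sum converges to $\int\phi^2/x$. Fatou's lemma gives $\liminf\sum hx\,g_h^2\ge\int x\phi^2$. Finally,
$$h^{-2}\sum_x\big(g_h(x+j)-g_h(x)\big)^2=\Big\|\sum_{0\le i<|j|}\phi_h'(\cdot+ih)\Big\|^2,$$
and the function inside the norm converges weakly to $|j|\phi'$. Since $\sum_j q_jj^2=2$,
$$\liminf F_h\ge\int_0^\infty\Big(\tfrac12\phi'^2+(x-\theta/x)\phi^2\Big)dx\ge\nu(\theta).$$
QED

**Theorem 3** *The number $H$ of nodes on a longest directed path satisfies*
$$\frac H{n^{2/3}}\to\begin{cases}J\,(2\lambda)^{1/3}(1-1/\lambda)&\text{in the arc model with }c>1,\\[2pt] \frac32\,J\,(2d-2)^{1/3}&\text{in the parent model.}\end{cases}$$

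*Proof.* We have $\mu_t\in[1/3,1]$ for all $t\ge1$ when $n$ is large. So (2), (8), Lemma 5(i) and Markov's inequality show that whp
$$\sum_{t=1}^nQ_t^{-2}\le Cn^{1/3}.\tag{11}$$

Next let $Y=\sum_{n_0<t<n}1/Q_t$ and $y_n=2^{1/3}J\sum_{n_0<t<n}\kappa_t^{1/3}$. Then $y_n/n^{2/3}$ tends to the constant in the statement. Fix a small $\theta$. Apply (8) with $V_t(x)=\kappa_tx-\theta n^{-1/3}/x$ for $n_0<t<n$, and $V_t=0$ otherwise.

Lemma 5(ii) applies with $h=\kappa_t^{1/3}$ and parameter $\theta(n\kappa_t)^{-1/3}=O(\theta)$. In the parent model we bound the factors with $t\le n^{1/4}$ simply by $\exp(|\theta|n^{-1/3})$; these times contribute only $O(n^{1/12})$ to $\Gamma$. Since $\sum\kappa_t=O(\log n)$, combining (2), Lemma 2 and (9) gives
$$\log\mathbb E\exp\big(\theta n^{-1/3}(Y-y_n)\big)\le\big(C\theta^2+o(1)\big)n^{1/3}.$$
Markov's inequality, with small $\theta$ of either sign, yields $Y=y_n+o(n^{2/3})$.

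Fix $\delta>0$. Since $A(s)>s$ for $s<s_0$, (3) gives $Q_t\ge\gamma n$ for $1\le t\le n_0-\delta n$. By (11) and Cauchy–Schwarz, the remaining times $t\le n_0$ contribute $O(\sqrt\delta\,n^{2/3})$ to $\sum1/Q_t$. As $\delta$ is arbitrary,
$$\sum_{t=1}^n1/Q_t=y_n+o(n^{2/3}).\tag{12}$$

Now fix $\varepsilon>0$, and choose $\delta$ so that $\mu_t\ge1-\varepsilon/2$ for $t\ge n_0-\delta n$. We set aside three kinds of layers.

- Layers that begin before $n_0-\delta n$. These have linear size, so there are $O(1)$ of them.
- Layers with fewer than $\log^2n$ nodes. By (11) there are $O(n^{1/3}\log^4n)$ of them.
- Other layers during which $Q$ departs from its initial value $\ell$ by more than $\varepsilon\ell$.

Under $\mathbb P^*$, each layer begins at a stopping time and uses the next $\ell$ variables $\xi_t$. Given the past, it is of the third kind with probability at most $2e^{-\gamma\ell}\le n^{-2}$. So the reference probability of $\sqrt n$ or more such layers is at most $n^{-\sqrt n}$. By the transfer principle, whp there are fewer.

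Any layer contributes at most $1+\log n$ to the sum (12). Each layer not set aside contributes between $1/(1+\varepsilon)$ and $1/(1-\varepsilon)$. Letting $\varepsilon\to0$ gives $H=y_n+o(n^{2/3})$. QED

## 5 Inference in random networks

We now draw the tables as in [10], with finite precision. The variables are binary, and $B$ is an integer with $10\log_2n\le B\le n^{O(1)}$. Each entry $p(X_v=1\mid\mathrm{pa}(X_v))$ equals $a/2^B$, where the integers $a$ are independent and uniform in $\{0,\dots,2^B-1\}$. The task is to output the rational number $p(X_1=1)$ exactly. Success probabilities refer to the graph, the tables and the coins of the algorithm.

We use the following theorem of Sudan, Trevisan and Vadhan [25]. There is an absolute constant $C$ with this property. Suppose that a function $\mathbb F_\ell^N\to\mathbb F_\ell$ agrees with a polynomial of total degree at most $n$ on a fraction $\delta>C\sqrt{n/\ell}$ of all points. Then some randomized machine with oracle access to the function computes the polynomial at every point, with probability at least $2/3$. Its size and running time are polynomial in $N$, $n$, $\log\ell$ and $1/\delta$.

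**Theorem 4** *Draw the graph from the arc model or the parent model, and the tables as above.*

*(i) A polynomial-time algorithm computes $p(X_1=1)$ with probability at least $s_0-o(1)$.*

*(ii) Suppose that, for some $\varepsilon>0$, a randomized polynomial-time algorithm computes it with probability at least $s_0+\varepsilon$ for all large $n$. Then every function in #P has polynomial-size circuits.*

*Proof.* For (i), sum over the configurations of $\mathrm{An}(1)$ whenever this set has at most $\log_2n$ nodes. In the arc model, (7) shows that this happens with probability at least $s_0-o(1)$. In the parent model there is nothing to prove.

For (ii) we may assume $s_0+\varepsilon\le1$. Put $k=\lfloor n^{0.05}\rfloor$ and $L=\lceil n^{0.6}\rceil$. Call a node *rich* if it ends a directed path made of consecutive segments $I_1,O_1,\dots,I_k,O_k$ of $L$ nodes each, with an arc from $O_i$ to $I_j$ whenever $i<j$.

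*Rich nodes are common.* Fix $\tau$ satisfying (3) and (4), and a node of rank at least $n_0+\varepsilon n/4$. By (5) its chain has at least $\gamma n^{2/3}\ge2kL$ nodes. Cut the last $2kL$ of them into segments. For $j=i+1$, the chain itself supplies the required arc. For $j>i+1$, the arc is missing with probability at most $(1-K/\Lambda)^{L^2}$ in the arc model, and at most $(1-L/(2n))^L$ in the parent model. Both bounds are at most $\exp(-\gamma n^{0.2})$.

So whp all nodes of such rank are rich. By symmetry, node 1 is rich with probability at least $1-s_0-\varepsilon/4-o(1)$.

Also, whp no node has more than $\log_2n$ parents. In the arc model, given (3), this fails with probability at most $n(2\lambda)^j/j!=o(1)$, where $j=\lfloor\log_2n\rfloor$. Hence for every large $n$ there is a graph $G$ in which node 1 is rich, the tables have $N\le n^2$ entries, and the algorithm succeeds with probability at least $2\varepsilon/3$. We build $G$ and its segments into our circuits.

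*From random tables to all tables.* For this $G$, the quantity $F(a)=2^{Bn}p(X_1=1)$ is an integer polynomial of total degree at most $n$ in the $N$ numerators. Let $\ell$ be a prime between $n^2$ and $n^3$. Choose $y$ uniformly from $\{0,\dots,\ell-1\}^N$ and $y'$ uniformly from $\{0,\dots,\lfloor2^B/\ell\rfloor-1\}^N$. The vector $y+\ell y'$ is within total variation distance $N\ell/2^B=o(1)$ of the law of the numerators.

We can therefore fix $y'$ and the coins so that the algorithm yields $F(y)\bmod\ell$ for at least a fraction $\varepsilon/2$ of all $y$. The theorem quoted above then computes $F\bmod\ell$ at every point. Repeating the computation and fixing its coins gives a deterministic circuit of polynomial size.

*From tables to counting.* Take a Boolean circuit with $k$ gates, each an input or a NAND of two earlier gates, whose last gate is the output. For each $i<j$, fix one arc from $O_i$ to $I_j$. Choose the tables of $G$ as follows.

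- If gate $j$ is an input, the first node of $O_j$ is a fair coin.
- If gate $j$ is the NAND of gates $i$ and $i'$, each node of $I_j$ computes the AND of its predecessor within $I_j$, if any, and the tails of those fixed arcs from $O_i$ and $O_{i'}$ that enter it. An empty AND equals 1. The first node of $O_j$ negates the last node of $I_j$.
- The other nodes of each $O_j$ copy their predecessors, and all remaining nodes are constant.

Every node of $O_j$ then carries the value of gate $j$. So $p(X_1=1)$ is the fraction of input assignments that satisfy the circuit. All entries are $0$, $1/2$ or $1$, so their numerators are integers. Thus $F$ equals a known power of two times the number of satisfying assignments, and we obtain that number modulo $\ell$.

Using $k$ different primes and the Chinese remainder theorem, we obtain the number itself. Counting satisfying assignments is #P-complete, and $n$ is polynomial in $k$. QED

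## 6 Conclusion

We have described the ancestor relation, the marginal independences and the longest path of uniformly random sparse networks, and located a threshold for exact inference. The table evaluates the limits in Theorems 1–4, and compares them with the generator that draws $cn$ forward arcs in a fixed order.

| Graph | Pairs joined by a directed path | Independent pairs (expected) | $H/n^{2/3}$ | Easy marginals |
|---|---|---|---|---|
| fixed order, any $c$ | 0 | 1 | 0 | 1 |
| uniform, $c=1.5$ | 0.15 | 0.59 | 0.47 | 0.62 |
| uniform, $c=2$ | 0.34 | 0.31 | 0.83 | 0.41 |
| uniform, $c=3$ | 0.58 | 0.11 | 1.30 | 0.24 |
| uniform, $d=2$ | 0.50 | 0 | 1.58 | 0 |
| uniform, $d=3$ | 0.67 | 0 | 1.99 | 0 |

For the uniform models the last column is $s_0$, which is optimal in the sense of Theorem 4(ii). Above one arc per node, tests on networks generated in a fixed order therefore understate both the dependence between variables and the difficulty of exact inference.

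The hardness result concerns exact values only, since forward sampling approximates any marginal without evidence to a small additive error. Two settings of [10] remain open: a limit on total degree, and a limit on arcs combined with connectivity.
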